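# The Price of the Additive Term in Almost Relative Error Kernel Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GaussianSketch [Phillips and Tai, RANDOM 2020] estimates the squared Gaussian kernel distance between point sets up to a factor $1\pm\varepsilon$ and an additive term $\alpha$. We show that no sketch with few bits can drop this term, and we determine what it costs. Without it, even a constant-factor estimate for $n$-element subsets of $2n$ equally spaced points in $[0,1]$ needs $\Omega(\sqrt n)$ bits. This is tight up to a factor $\log n$. With it, the optimal size in any fixed dimension $d$ is $\Theta(\log\frac1\alpha\cdot\min\{1/\varepsilon^2,s^d\})$ bits, where $s$ is the length at which the expansion of the kernel may be truncated. This holds already for $\mathrm{poly}(\frac1\varepsilon\log\frac1\alpha)$ points on a coarse grid.

**Keywords.** Kernel Distance, Sketching, Lower Bounds

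## 1 Introduction

The kernel distance, or maximum mean discrepancy [10], is a standard way to compare two data sets. The Gaussian kernel $K(x,y)=\exp(-\|x-y\|^2)$ is an inner product $\langle\phi(x),\phi(y)\rangle$ in a Hilbert space. A point set $P$ is represented there by its mean $\Phi(P)=\frac1{|P|}\sum_{x\in P}\phi(x)$, and
$$\mathtt D_K(P,Q)=\|\Phi(P)-\Phi(Q)\|.$$

Euclidean distances are among the easiest to sketch. For the $\ell_2$ distance between histograms of $n$ items, $O(\varepsilon^{-2}\log n)$ bits give relative error $\varepsilon$ [1], and one might expect the same for $\mathtt D_K$. Phillips and Tai [17] came close. Their oblivious embeddings produce an estimate $Z$ such that, with probability $9/10$,
$$|Z-\mathtt D_K^2(P,Q)|\le\varepsilon\,\mathtt D_K^2(P,Q)+\alpha. \tag{1}$$
The term $\alpha$ comes from cutting off a Taylor series. Their final dimension $O(1/\varepsilon^2)$ does not depend on it, so it looks like an artifact of the method. We show that, once bits are counted, it is unavoidable.

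**Sketches and their size.** For $L\ge1$ and a positive integer $N$, let $\Gamma=\frac1N\mathbb Z^d\cap[-L,L]^d$. The inputs $P,Q$ are multisets of $n$ points of $\Gamma$. A *sketch* is a randomized map from $P$ to a string of $b$ bits. The decoder sees this string, the random coins, and all of $Q$. Let $B(\varepsilon,\alpha)$ be the least $b$ for which (1) holds with probability $9/10$ for each pair $P,Q$. Lower bounds in this model apply to linear and non-linear embeddings, coresets, and one-pass insertion-only streaming algorithms.

**Our Results.** First take $\alpha=0$, and let $P,Q$ be $n$-element subsets of $\{\frac1{2n},\frac2{2n},\dots,1\}$. Approximating $\mathtt D_K(P,Q)$ within a factor $A\ge 2$ needs $\Omega(\sqrt n/\log A)$ bits, and $O(\sqrt n\log n)$ bits suffice (Theorem 9). In contrast, $O(\log n)$ bits suffice when $\varepsilon$ is constant and $\alpha=1/\mathrm{poly}(n)$.

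Second, we find the cost of a given $\alpha$. Write $\lambda=\log\frac1\alpha$ and
$$s(\lambda)=L\sqrt\lambda+\frac{\lambda}{\log(2+\lambda/L^2)}.$$
For constant $L$ and $d$ this has the order $\lambda/\log\lambda$ of the truncation parameter in [17]. For fixed $d$, and $\alpha$ at most a fixed power of $\varepsilon$, we prove (Theorem 12)
$$B(\varepsilon,\alpha)=\Theta\big(\lambda\cdot\min\{\varepsilon^{-2},s(\lambda)^d\}\big).$$
So it is optimal to store either the truncated expansion or a random projection of it, whichever is shorter.

With arbitrary real coordinates a factor $\lambda$ would be no surprise, since one point can hold that many digits. Our bound needs only $\mathrm{poly}(\lambda/\varepsilon)$ points and $N=\mathrm{poly}(\lambda)$. For constant $\varepsilon$, the sketch therefore needs exponentially more bits than any coordinate or multiplicity in the input.

Third, we find where the growth in $\lambda$ stops (Theorem 13). For a wide enough domain and a broad range of $n$,
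$$B(\varepsilon,0)=\Theta\big(\varepsilon^{-2}(N^d\log n)^{2/(d+2)}\big).$$
For narrow domains we determine $B(\varepsilon,0)$ only up to logarithmic factors. For constant $L$ and $\varepsilon$, and $n$ a large polynomial in $N$, it is $\tilde\Theta(N^{d/(d+1)})$.

**Implications.** The embeddings of [17] cannot be made purely relative while keeping their vectors short in bits. A constant number of passes over a stream does not help either. The Laplace kernel, on the other hand, needs no additive term. Section 4 gives the details, along with a tight bound in high dimensions. All our bounds concern bits. They do not limit the number of unit-cost operations on exact real numbers.

### 1.1 Comparison to Other Work on Sketches and Kernels

**Streaming lower bounds.** Kane, Nelson and Woodruff [12] proved a bound of order $\varepsilon^{-2}\log n$ for $\ell_2$ estimation. They use augmented indexing with one block of bits per distance scale, and we use the same plan. Zhang [19] recently proved an $\Omega(\varepsilon^{-2}\log n)$ bound for estimating the Gaussian kernel sum $\sum_{x,y\in P}K(x,y)$ in fixed dimension. Chen et al. [6] give nearly tight bounds for streaming softmax density estimation in dimension at least $\log n$.

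We know of no earlier lower bound for the kernel distance beyond order $\varepsilon^{-2}\log n$ on inputs with $O(\log n)$-bit coordinates. Repeating points creates only $\log n$ scales. Our task is to find far more of them, each with many directions.

**Relative error embeddings.** Chen and Phillips [5] and Cheng et al. [7] preserve the kernel distance between two single points with relative error. There is little cancellation in that setting, so our obstruction does not arise.

**Small polynomials.** Borwein and Erdélyi [3] bounded how small a polynomial with coefficients in $\{-1,0,1\}$ can be on a short arc; see also [4]. Such bounds drive work on trace reconstruction [8, 16]. Krishnamurthy et al. [13] used them to separate one-dimensional Gaussian mixtures with means on a grid, and the exponent $2/3$ appears there. Our Lemma 2 is a multivariate form of an averaging argument from this literature. Separation bounds directly give *upper* bounds on sketch size. We show that, combined with truncation bounds, they also give *lower* bounds.

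**Metric entropy.** For constant $L$, the quantity $\lambda\,s(\lambda)^d$ is the order of the metric entropy of the unit ball of the Gaussian reproducing kernel Hilbert space, found by Kühn [14]. Entropy alone does not bound randomized sketches, as $\ell_2$ shows.

## 2 Integer Weightings and their Properties

Logarithms are natural, and $0<\varepsilon\le1/4$ throughout. Constants $c,C>0$ may depend on $d$ and may change from line to line. The function $s$ is increasing, and $s(aT)\le a\,s(T)$ for $a\ge1$.

**Weightings.** Let $\gamma$ be the measure on $\mathbb R^d$ with density $(4\pi)^{-d/2}e^{-\|\omega\|^2/4}$. We regard the complex space $L^2(\gamma)$ as a real Hilbert space, and take $\phi(x)=e^{i\langle\cdot,x\rangle}$.

A *weighting* is a finitely supported function $w:\mathbb R^d\to\mathbb R$. It is *balanced* if its values are integers with sum zero. We identify $w$ with the vector $\hat w(\omega)=\sum_xw_xe^{i\langle\omega,x\rangle}$. Its norm satisfies
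$$\|w\|_K^2=\int|\hat w|^2d\gamma=\sum_{a\in\mathbb N^d}\frac{2^{|a|}}{a!}\mu_a^2,\qquad\text{where }\ \mu_a=\sum_xw_xe^{-\|x\|^2}x^a. \tag{2}$$
The series is the expansion behind the GaussianSketch [17, Lemma 1]. Note that $\|w\|_K\le\|w\|_1$, and that $\mathtt D_K(P,Q)=\frac1n\|1_P-1_Q\|_K$, where $1_P$ records multiplicities.

We show that integer weightings lie near a subspace of low dimension, and that they are not too close to one another. There are very many of them, so their distances must spread over many scales.

### 2.1 Truncation Bounds

The first lemma is a variant of the truncation in [17], with a better dependence on large $L$.

**Lemma 1.** *For $T\ge1$ there is a subspace $E$ of dimension at most $Cs(T)^d$ such that $\mathrm{dist}(\phi(x),E)\le e^{-T}$ for all $x\in[-L,L]^d$.*

*Proof.* Choose $\rho=C_1\sqrt T$ so that $\gamma$ has mass at most $e^{-2T}/4$ outside $[-\rho,\rho]^d$. Let $E$ consist of the functions that vanish outside this cube and are polynomials of degree less than $k=\lceil C_2s(T)\rceil$ inside it. Then $\dim E\le2k^d$.

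On the cube, the Taylor remainder of $e^{i\langle\omega,x\rangle}$ is at most $(edL\rho/k)^k$. With $u=T/L^2$ we have
$$\frac{s(T)}{L\sqrt T}=1+\frac{\sqrt u}{\log(2+u)}\ge c(2+u)^{1/4}.$$
So for large $C_2$ the remainder is at most $(2+u)^{-k/4}\le e^{-C_2T/4}\le e^{-T}/2$. The part of $\phi(x)$ outside the cube also has norm at most $e^{-T}/2$. ∎

Call a finite set $X$ of vectors *$(T,r)$-flat* if its nonzero distances lie in $[e^{-T},e^T]$ and all of $X$ is within $e^{-T}/8$ of a subspace of dimension at most $r$. Applying Lemma 1 with $4T$ gives the following, for $T\ge1$.

> $(*)$ A finite set of weightings on $[-L,L]^d$, with $\|w\|_1\le e^T/2$ and pairwise distances at least $e^{-T}$, is $(T,Cs(T)^d)$-flat.

### 2.2 Separation Bounds

**Lemma 2.** *Let $w\neq0$ be an integer weighting on a translate of $h\mathbb Z^d$, with $\|w\|_1\le W$. Let $0<\rho\le\pi/h$ and $\theta=(h\rho/\pi)^d$. Then the average of $|\hat w|^2$ over $[-\rho,\rho]^d$ is at least $W^{-2/\theta}$. If also $\rho\ge1$, then*
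$$\|w\|_K\ge\exp(-d\rho^2-\theta^{-1}\log W).$$

*Proof.* The average of $\log|\hat w|$ over $[-\pi/h,\pi/h]^d$ is the logarithmic Mahler measure of a nonzero integer polynomial. It is nonnegative, by Jensen's formula applied to one variable at a time.

The cube $[-\rho,\rho]^d$ takes up a $\theta$ fraction of the volume, and $\log|\hat w|\le\log W$ everywhere. So the average of $\log|\hat w|$ over this cube is at least $-\theta^{-1}\log W$. Convexity of the exponential gives the first claim. Then (2) gives $\|w\|_K^2\ge\pi^{-d/2}\rho^de^{-d\rho^2/4}W^{-2/\theta}$, which implies the second. ∎

On a small domain we can use frequencies far out in the tail of $\gamma$. The next lemma does this, and it also tolerates extra weight near the origin.

**Lemma 3.** *Let $w=w'+w''$, with $w'$ supported in $[\ell/2,\ell]^d$ and $w''$ in $[0,\ell/4]^d$. Let $k\ge\max\{1,\ell^2,\log\|w\|_1\}$. If $|\widehat{w'}(\omega)|\ge e^{-k}$ for some $\omega$ with $\|\omega\|_\infty\le k/\ell$, then*
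$$\|w\|_K\ge\exp\big(-Ck\log(2+k/\ell^2)\big). \tag{3}$$

*Proof.* Let $p=\lceil128k\rceil$ and $\chi(y)=\sum_{j\ge3p/8}\binom pjy^j(1-y)^{p-j}$. By Hoeffding's inequality, $\chi$ is within $e^{-p/32}\le e^{-4k}$ of $0$ on $[0,\frac14]$ and of $1$ on $[\frac12,1]$. Also $|\chi(y)|\le9^p$ for complex $|y|\le4$.

Put $f(z)=\chi(z_1/\ell)\exp(i\sum_j\omega_jz_j)$. Then
$$\Big|\sum_xw_xf(x)\Big|\ge e^{-k}-\|w\|_1e^{-4k}\ge e^{-k}/2.$$

Expand the entire function $\exp(\sum_jz_j^2)f(z)$ as $\sum_ac_az^a$, so that $\sum_xw_xf(x)=\sum_ac_a\mu_a$. On the polydisc of radius $4\ell$ this function is bounded by $e^{16d\ell^2}9^pe^{4dk}\le e^{C_1k}$. Cauchy's estimate gives $|c_a|\le e^{C_1k}(4\ell)^{-|a|}$.

Fix an integer $t\ge1$. For $|a|\ge t$ we use $|\mu_a|\le e^k\ell^{|a|}$. For $|a|<t$ we use $|\mu_a|\le t^{|a|/2}\|w\|_K$, which follows from (2). Since $\sum_a2^{-|a|}=2^d$, we get
$$e^{-k}/2\le2^de^{C_1k}\Big(2^{-t}e^k+(1+t/\ell^2)^{t/2}\|w\|_K\Big).$$
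Take $t=\lceil C_2k\rceil$, with $C_2$ so large that the first term contributes at most $e^{-k}/4$. Rearranging gives (3). ∎

**Lemma 4.** *Let $w=w'+w''$ have supports as in Lemma 3, with $\|w\|_1\le W$. Suppose $w'\ne0$ is an integer weighting on a translate of $h\mathbb Z^d$. Then (3) holds whenever $k\ge\max\{1,\ell^2,\log W\}$ and $k^{d+1}\ge(\ell/h)^d\log W$.*

*Proof.* Use Lemma 2 on $w'$ with $\rho=\min\{k/\ell,\pi/h\}$. Here $\theta^{-1}\log W\le\pi^dk$, so Lemma 3 applies with $\pi^dk$ in place of $k$. ∎

### 2.3 Bounds on the Number of Scales

**Lemma 5.** *Suppose $Y$ has diameter at most $\delta$ and lies within $\delta/8$ of an affine subspace of dimension $t$. Then $Y$ splits into at most $17^t$ parts of diameter at most $\delta/2$.*

*Proof.* The projection of $Y$ lies in a $t$-dimensional ball of radius $\delta$. Cover this ball by at most $17^t$ balls of radius $\delta/8$. Two points that project into the same ball are at distance at most $\delta/4+2\delta/8$. ∎

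Say that $v_1,\dots,v_q$ form a *$q$-frame at scale $\delta$* if each $v_i$ has norm at most $\delta$ and is at distance more than $\delta/8$ from the span of $v_1,\dots,v_{i-1}$.

**Lemma 6.** *Let $X$ be $(T,r)$-flat with $T,r\ge1$, and let $q$ be an integer with $1\le q\le1+\frac{\log|X|}{30T}$. Among the at most $5T$ powers of two $\delta\in[e^{-T},2e^T)$, at least $\frac{\log|X|}{6r}$ are such that $X-X$ contains a $q$-frame at scale $\delta$.*

*Proof.* Go through these $\delta$ in decreasing order, starting with the trivial partition of $X$. At step $\delta$ all parts have diameter at most $\delta$, and we refine them to diameter at most $\delta/2$. By flatness and Lemma 5, each part needs at most $17^r$ pieces.

Suppose $X-X$ has no $q$-frame at scale $\delta$. In a part $Y$, fix $y_0$ and greedily select differences $y-y_0$ that are more than $\delta/8$ from the span of those already selected. At most $q-1$ are selected. So by Lemma 5, $17^{q-1}$ pieces suffice at this step.

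At the end all parts are singletons. If $R$ scales have a frame, then since $\log17<3$,
$$\log|X|\le3\big(Rr+5T(q-1)\big)\le3Rr+\tfrac12\log|X|.\qquad∎$$

A frame lets us imitate Euclidean vectors using small integer coefficients.

**Lemma 7.** *Let $v_1,\dots,v_q$ be a $q$-frame at scale $\delta$, and let $\sigma=1000q^2\delta$. There is a subspace $U$ of dimension $\lceil q/2\rceil$ such that, for each unit vector $g\in U$, some integers $a_i$ satisfy*
$$\sum_i|a_i|\le10^6q^3\qquad\text{and}\qquad\Big\|\frac1\sigma\sum_ia_iv_i-g\Big\|\le\frac1{1000q}.$$

*Proof.* The Gram matrix of the vectors $v_i/\delta$ has trace at most $q$ and determinant at least $64^{-q}$. Suppose $t$ of its eigenvalues are below $e^{-12}$. Bounding each other eigenvalue $y$ by $e^y$ gives $64^{-q}\le e^{-12t}e^q$, so $t<q/2$.

Take $\lceil q/2\rceil$ orthonormal eigenvectors with eigenvalues at least $e^{-12}$. Let $U$ be the image of their span under $b\mapsto\sum_ib_iv_i$. Then $\sigma g=\sum_ib_iv_i$ for some $b$ with $\|b\|_2\le1000e^6q^2$. Round each $b_i$ to a nearest integer $a_i$. This moves the sum by at most $q\delta$, and $\sum_i|a_i|\le\sqrt q\,\|b\|_2+q\le 10^6q^3$. ∎

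## 3 Application to Sketching the Gaussian Kernel Distance

We start with the upper bound. It is the method of [17], followed by rounding.

**Lemma 8.** *If $0<\alpha\le\varepsilon$ and $\lambda=\log\frac1\alpha$, then $B(\varepsilon,\alpha)\le C\lambda\min\{\varepsilon^{-2},s(\lambda)^d\}$. On a family of inputs whose nonzero distances are at least $\Delta\in(0,1]$, the same bound with $\lambda=\log\frac2{\varepsilon\Delta^2}$ holds with no additive error.*

*Proof.* Project the kernel means onto the subspace $E$ of Lemma 1 with $T=4\lambda$. This moves each by at most $\alpha/64$. If $\dim E>C/\varepsilon^2$, also apply a Johnson–Lindenstrauss map [11] to dimension $O(1/\varepsilon^2)$. With probability $9/10$ it preserves the squared norms of the projections of $\Phi(P)$ and $\Phi(P)-\Phi(Q)$ within $1\pm\varepsilon$. Store the image of $\Phi(P)$ to Euclidean accuracy $\alpha/64$, using $O(\lambda)$ bits per coordinate. Since $\mathtt D_K\le2$, this gives (1).

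For the second claim use the parameters $(\varepsilon/2,\varepsilon\Delta^2/2)$, and replace any estimate below $\Delta^2/2$ by $0$. ∎

**Augmented indexing.** We use the following standard fact (see [12, 15]). Alice has $m$ uniform bits and sends Bob one message of $b$ bits, using shared coins. Bob gets a uniform index $j$ and the bits before position $j$. If he guesses bit $j$ with probability at least $3/4$, then $b\ge m/6$. Indeed, the chain rule and Fano's inequality give $b\ge(1-h_2(1/4))m$, where $h_2$ is the binary entropy.

### 3.1 Relative Error on the Line

We need a theorem of Borwein and Erdélyi [3]. There is an absolute constant $C$ such that every nonzero polynomial $f$ with coefficients in $\{-1,0,1\}$ satisfies
$$\max_{|t|\le a}|f(e^{it})|\ge e^{-C/a}\qquad\text{for all }0<a\le1.$$
The tree in the next proof is built by a ball-growing argument of the kind used in metric Ramsey theory [2].

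**Theorem 9.** *Let $n,A\ge2$, and let $P,Q$ range over the $n$-element subsets of $\{\frac1{2n},\frac2{2n},\dots,1\}$. Any sketch that yields a value in $[\mathtt D_K(P,Q),A\,\mathtt D_K(P,Q)]$ with probability $9/10$ has at least $c\sqrt n/\log A-1$ bits. For $A=2$, a sketch of $O(\sqrt n\log n)$ bits exists.*

*Proof.* Let $X$ be the set of all the indicators $1_P$. For $P\ne Q$ and $w=1_P-1_Q$, we have $\hat w(\omega)=f(e^{i\omega/2n})$ for a polynomial $f$ as above. Taking $a=1/\sqrt n$ gives some $|\omega|\le2\sqrt n$ with $|\hat w(\omega)|\ge e^{-C\sqrt n}$.

Translation changes neither $|\hat w|$ nor $\|w\|_K$. So move $w$ into $[1,2]$ and apply Lemma 3 with $\ell=2$ and $k=C\sqrt n$. We get $\|w\|_K\ge e^{-T}$ with $T=C\sqrt n\log n$. Lemma 8 with $\Delta=e^{-T}/n$ now gives the upper bound. Moreover $s(T)=O(\sqrt n)$ for $L=1$, so by $(*)$ the set $X$ is $(T,r)$-flat with $r=O(\sqrt n)$.

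Let $t$ be the least integer with $2^t>2A+1$, and let $M=17^{rt}$. Given $Y\subseteq X$ with $|Y|\ge4M$, we define two children.

- $Y_0$ has the least diameter among subsets of $Y$ of size at least $|Y|/2M$. Call this diameter $\delta_Y$; it is positive.
- $Y_1$ consists of the points of $Y$ at distance more than $A\delta_Y$ from $Y_0$.

The set $Y\setminus Y_1$ has diameter at most $(2A+1)\delta_Y$. By $t$ rounds of Lemma 5, it splits into at most $M$ parts of diameter less than $\delta_Y$. By the choice of $Y_0$, each part has fewer than $|Y|/2M$ elements. Hence $|Y_1|>|Y|/2$.

Both children thus have at least $|Y|/2M$ elements. Since $|X|=\binom{2n}n\ge2^n$, we can grow from $X$ a complete binary tree of depth
$$m=\Big\lfloor\frac{\log(|X|/2)}{\log 2M}\Big\rfloor\ge\frac{c\sqrt n}{\log A}-1.$$

Alice follows her $m$ bits down to a leaf and sketches some $P$ in it. Bob knows the node $Y$ reached by her first $j-1$ bits, and he queries some $Q$ in $Y_0$. If bit $j$ is $0$, his estimate is at most $A\delta_Y/n$. If it is $1$, his estimate is larger than that. Each conclusion holds with probability $9/10$, so the sketch has at least $m/6$ bits. ∎

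### 3.2 Tight Bounds for Almost Relative Error

To gain the factor $1/\varepsilon^2$, we store many bits at each scale.

**Lemma 10.** *Let $W\ge10^7$, $T\ge\log W$ and $1\le q\le\varepsilon^{-2}/16$. Let $S\subseteq\Gamma$ with $|S|\le W^{1/3}$. Suppose there are $q$-frames at $R$ scales, where $1\le R\le5W$, all scales are at least $e^{-T}$, and any two differ by a factor of at least $2$. Suppose all frame vectors are balanced weightings on $S$ with $\|v\|_1\le W$. If $n\ge W^5$ and $0\le\alpha\le e^{-12T}$, then $B(\varepsilon,\alpha)\ge Rq/120$.*

*Proof.* Keep every tenth scale. This leaves scales $\delta_1>\dots>\delta_m$ with $m\ge R/10$ and $\delta_{j+1}\le\delta_j/1024$. Let $\sigma_j$ and $U_j$ be given by Lemma 7. Let $p=\lceil q/2\rceil$, and let $e_{j,1},\dots,e_{j,p}$ be an orthonormal basis of $U_j$.

For a unit vector $g\in U_j$, write $[g]_j$ for the balanced weighting $\sum_ia_iv_i$ of Lemma 7. Frames are linearly independent, so $q\le|S|$, and hence $\|[g]_j\|_1\le10^6W^2$. A signed sum of at most $m$ such weightings has $\ell_1$ norm at most $W^4$.

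*From weightings to point sets.* Let $w$ be balanced on $S$ with $\|w\|_1\le W^4$. Give each $x\in S$ the multiplicity $\lceil W^4\rceil+w_x$. This is a multiset of size $n_0=|S|\lceil W^4\rceil\le W^5$. Repeat it $\lfloor n/n_0\rfloor$ times, and pad it to size $n$ with copies of a fixed point. Call the result $P(w)$. Then
$$\mathtt D_K(P(w),P(w'))=\tau\|w-w'\|_K,\qquad\text{where }\ \tau=\frac{\lfloor n/n_0\rfloor}n\ge\frac{e^{-5T}}2.$$
In particular $\tau\sigma_j\ge500q^2e^{-6T}$, so $\alpha/(\tau\sigma_j)^2\le10^{-5}/q$.

*The protocol.* Alice has signs $x_{j,i}$ for $j\le m$ and $i\le p$, in lexicographic order. She puts $w_j=[p^{-1/2}\sum_ix_{j,i}e_{j,i}]_j$ and sketches $P=P(w_1+\dots+w_m)$.

Given $(j,i)$, Bob knows $w_1,\dots,w_{j-1}$. He obtains estimates $Z_\pm$ for the two queries
$$Q_\pm=P\big(w_1+\dots+w_{j-1}\mp[e_{j,i}]_j\big),$$
and outputs the sign of $Z_+-Z_-$.

*Correctness.* Let $y=(w_j+\dots+w_m)/\sigma_j$ and $u=[e_{j,i}]_j/\sigma_j$. Then $\mathtt D_K(P,Q_\pm)=\tau\sigma_j\|y\pm u\|$. By Lemma 7, $\|u-e_{j,i}\|\le\frac1{1000q}$ and
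$$y=p^{-1/2}\sum_{i'}x_{j,i'}e_{j,i'}+z,\qquad\text{with }\ \|z\|\le\frac1{1000}+\frac{1.001}{1023}<\frac1{100}.$$
With probability at least $4/5$, both estimates satisfy (1). In that case
$$\Big|\frac{Z_+-Z_-}{4\tau^2\sigma_j^2}-\langle y,u\rangle\Big|\le\frac\varepsilon2\big(\|y\|^2+\|u\|^2\big)+\frac{10^{-5}}q\le\frac{0.26}{\sqrt p}.$$
Also $\langle y,u\rangle$ is within $0.01/\sqrt p$ of $x_{j,i}/\sqrt p+\langle z,e_{j,i}\rangle$. So Bob is right unless $|\langle z,e_{j,i}\rangle|\ge\frac1{2\sqrt p}$.

The vector $z$ does not depend on $i$. By Bessel's inequality, the exception therefore occurs for at most $p/2500$ values of $i$. Bob succeeds with probability above $3/4$, so the sketch has at least $mp/6\ge Rq/120$ bits. ∎

Now any separation bound turns into a lower bound.

**Lemma 11.** *Let $W\ge10^7$ and $\log W\le T\le W$. Let $S\subseteq\Gamma$ with $2\le|S|\le W^{1/3}$, and put $H=|S|\log W$. Suppose every nonzero integer weighting on $S$ with $\|w\|_1\le W$ has $\|w\|_K\ge e^{-T}$. If $n\ge W^5$ and $0\le\alpha\le e^{-12T}$, then*
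$$B(\varepsilon,\alpha)\ge c\,\frac H{s(T)^d}\min\Big\{\frac1{\varepsilon^2},\,1+\frac HT\Big\}.$$

*Proof.* Fix a point of $S$. Let $X$ consist of the balanced weightings on $S$ whose values at all other points lie in $\{0,\dots,\lfloor\sqrt W\rfloor\}$. Then $\log|X|\ge H/4$, and each $w\in X$ has $\|w\|_1\le2W^{5/6}\le W/2$. By the hypothesis and $(*)$, the set $X$ is $(T,Cs(T)^d)$-flat.

Let $q=\lfloor\min\{\varepsilon^{-2}/16,\,1+H/(120T)\}\rfloor$, which is at least $1$. Lemma 6 gives $q$-frames in $X-X$ at $R$ scales, where $cH/s(T)^d\le R\le5T$. Apply Lemma 10. ∎

**Theorem 12.** *Fix $d\ge1$ and $0<\eta\le1$. There is a constant $C_0$ with the following property. Let $0<\alpha\le\varepsilon^{C_0}$, $\lambda=\log\frac1\alpha$ and $s=s(\lambda)$. If $n\ge(\lambda/\varepsilon)^{C_0}$ and $(LN)^d\ge\lambda^{1+\eta}s^d$, then*
$$B(\varepsilon,\alpha)=\Theta\big(\lambda\min\{\varepsilon^{-2},s^d\}\big).$$
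*All constants depend only on $d$ and $\eta$.*

*Proof.* The upper bound is Lemma 8. For the lower bound put $T=\lambda/12$. It suffices to meet the conditions of Lemma 11 with $H\ge c\lambda s^d$. We choose $C_0$ last. This lets us assume that $\lambda$ is large and that $\log(\lambda/\varepsilon)$ is a small fraction of $\lambda$. In both cases below, $\lambda\le W\le(\lambda/\varepsilon)^{6d+6}$. So the conditions $W\ge10^7$, $\log W\le T\le W$ and $n\ge W^5$ hold.

Let $u=\lambda/L^2$, and let $u_0\ge2$ be a constant chosen below.

*Narrow domains: $u\ge u_0$.* A single grid would lose a logarithmic factor here, so we nest several grids. Let $g=\log(2+u)$. Then $s=\Theta(\lambda/g)$. For a small constant $c_1\le 1$, set
$$W=\lambda^{6d+6},\quad k=\frac{c_1\lambda}g,\quad m=\Big\lfloor\frac12\Big(\frac{k^{d+1}}{\log W}\Big)^{1/d}\Big\rfloor,\quad J=1+\Big\lfloor\frac\eta d\log_4u\Big\rfloor.$$
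Given $c_1$, choose $u_0$ so that $c_1u/g\ge1$ for all $u\ge u_0$. This means $k\ge L^2$. For large $\lambda$ we also have $k\ge\log W$ and $m\ge2$.

Since $k\le\min\{s,\lambda\}$ and $u\le\lambda$, we have $2m4^{J-1}\le s\lambda^{(1+\eta)/d}\le LN$. So there is a largest positive multiple $h$ of $1/N$ with $2m4^{J-1}h\le L$. For $0\le j<J$ define
$$S_j=4^jh\cdot\{m+1,\dots,2m\}^d,\qquad\ell_j=2m4^jh\in\Big[\frac L{2u},L\Big].$$
Let $S=\bigcup_jS_j\subseteq\Gamma$. Then $|S|=Jm^d\le\lambda^{d+2}\le W^{1/3}$.

Consider an integer weighting $w\neq0$ on $S$ with $\|w\|_1\le W$. Let $j$ be the largest index for which $w$ is nonzero on $S_j$. The block $S_j$ lies in $[\ell_j/2,\ell_j]^d$, and all earlier blocks lie in $[0,\ell_j/4]^d$. Since $(2m)^d\log W\le k^{d+1}$, Lemma 4 applies and gives
$$\|w\|_K\ge\exp\big(-Ck\log(2+4u^3)\big)\ge\exp(-C'c_1\lambda).$$
Here $C'$ depends only on $d$, so this is at least $e^{-T}$ for small $c_1$. Finally,
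$$H=Jm^d\log W\ge cgk^{d+1}\ge c\lambda s^d.$$

*Wide domains: $u<u_0$.* Now $s=\Theta(L\sqrt\lambda)$. The hypothesis on the grid gives $N^d\ge\lambda^{1+d/2}$, and we use only this consequence. Replace $L$ by $\min\{L,\sqrt\lambda/\varepsilon^2\}$. This can only make the problem easier, keeps $u<u_0$, and leaves $\min\{\varepsilon^{-2},s^d\}$ unchanged.

For a small constant $c_2\le1$, set
$$W=(\lambda/\varepsilon)^{6d+6},\qquad\rho=c_2\sqrt\lambda,\qquad h_0=(\rho^{-d-2}\log W)^{1/d}.$$
Then $h_0\ge1/N$, so some multiple $h$ of $1/N$ lies in $[h_0,2h_0]$. For large $C_0$ we have $\log W\le\rho^2$, and so $h\le2/\rho\le1$.

Let $S=h\mathbb Z^d\cap[-L,L]^d$. Then $2\le|S|\le(3L/h)^d\le W^{1/3}$. By Lemma 2, every nonzero integer weighting on $S$ with $\|w\|_1\le W$ satisfies
$$\|w\|_K\ge\exp\big(-(d+\pi^d)\rho^2\big)\ge e^{-T}$$
for small $c_2$. Finally, $H\ge(L/h)^d\log W\ge cL^d\lambda^{1+d/2}\ge c\lambda s^d$. ∎

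### 3.3 Relative Error in Fixed Dimension

**Theorem 13.** *Fix $d\ge1$. There is a constant $C_0$ such that the following holds whenever $(N/\varepsilon)^{C_0}\le n\le e^N$. Let $\Lambda=(N^d\log n)^{2/(d+2)}$.*

*(i) If $L\ge\sqrt\Lambda$, then*
$$B(\varepsilon,0)=\Theta\big(\Lambda\min\{\varepsilon^{-2},(L\sqrt\Lambda)^d\}\big).$$

*(ii) If $L\le\sqrt\Lambda$, put $k=((LN)^d\log n)^{1/(d+1)}$ and $g=\log(2+k/L^2)$. Then*
$$c\,k\min\{\varepsilon^{-2},k^d/g\}\le B(\varepsilon,0)\le C\,kg\min\{\varepsilon^{-2},k^d\}.$$

*Proof.* We first find $T\ge\log n$ such that $\|w\|_K\ge e^{-T}$ for every nonzero integer weighting on $\Gamma$ with $\|w\|_1\le2n$. Since $\log n\le N$, we have $\log n\le\Lambda\le N^2$.

In case (i), apply Lemma 2 with $h=1/N$ and $\rho=\sqrt\Lambda$. This gives $T=C\Lambda$, and $s(T)=\Theta(L\sqrt\Lambda)$.

In case (ii), we have $k^{d+1}=L^d\Lambda^{1+d/2}$, so $L^2\le k\le\Lambda$. Also $k\ge\log n$, because $LN\ge\log n$. Translate $\Gamma$ into $[2L,4L]^d$ and apply Lemma 4 with $\ell=4L$ and $16k$ in place of $k$. This gives $T=Ckg$. Since $g=O(k/L^2)$ and $T\ge k$, we get $s(T)=O(k)$.

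In both cases nonzero distances are at least $e^{-2T}$, and $\log\frac1\varepsilon\le T$. So Lemma 8 gives the upper bounds.

For the lower bounds, replace $L$ by $\min\{L,\sqrt\Lambda/\varepsilon^2\}$. This changes neither claimed bound. Take $S=\Gamma$ and $W=n^{1/5}$. Then $|S|\le(3N^2/\varepsilon^2)^d$ and $T\le CN^3$, so Lemma 11 applies when $C_0$ is large. Here $H=\Theta((LN)^d\log n)$. This is $\Theta(\Lambda(L\sqrt\Lambda)^d)$ in case (i) and $\Theta(k^{d+1})$ in case (ii). Substituting into Lemma 11 gives both claims. ∎

## 4 Extensions and Data Analysis Implications

Theorem 9 limits the precision at which an embedding can work. Suppose $F(P)=\frac1n\sum_{x\in P}G(x)$ preserves the kernel distance within a constant factor, and $G(x)$ consists of $m$ fixed-point numbers of $b$ bits each. Then $F(P)$ is described by $m(b+\lceil\log_2n\rceil)$ bits. So $mb=\Omega(\sqrt n/\log n)$, and that many bits must be written for each point.

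### 4.1 High Dimensions

The second sketch of [17] is designed for a Euclidean ball in high dimension. There the term $s^d$ disappears from the bound.

**Corollary 14.** *There is an absolute constant $C_0$ such that the following holds. Let $0<\alpha\le\varepsilon^{C_0}$, $\lambda=\log\frac1\alpha$, $n\ge(\lambda/\varepsilon)^{C_0}$, $N\ge\lambda^3$ and $d\ge\varepsilon^{-2}$. For inputs in $\Gamma$ of Euclidean norm at most $\sqrt2$, the optimal sketch size is $\Theta(\lambda/\varepsilon^2)$, with absolute constants.*

*Proof.* For the upper bound, omit the projection onto $E$ in Lemma 8.

For the lower bound, take the set $S$ from the narrow case of Theorem 12 with $d=L=\eta=1$. Run the proof of Lemma 11 with $q=1$. It gives $\Theta(\lambda)$ powers of two $\delta\ge e^{-\lambda/12}$. Each has a balanced weighting $v$ on $S$ with $\delta/8<\|v\|_K\le\delta$ and $\|v\|_1\le\lambda^{12}$.

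Now let $q=\lfloor\varepsilon^{-2}/16\rfloor$, and let $e_1,\dots,e_q$ be standard basis vectors of $\mathbb R^{d-1}$. The kernel factors over coordinates. So the weightings $v\otimes(1_{e_i}-1_{-e_i})$ are mutually orthogonal, and each has norm $\beta\|v\|_K$, where $\beta^2=2-2e^{-4}$. They form a $q$-frame at scale $\beta\delta$. All these frames are supported on one set of at most $2q\lambda^3$ points. Apply Lemma 10 with $W=(\lambda/\varepsilon)^{12}$ and $T=\lambda/12$. ∎

### 4.2 Streams with Several Passes

Sen and Venkatesh [18] showed that deciding which of two $m$-bit integers is greater, with $t$ messages and bounded error, needs $\Omega(m^{1/t}/t^2)$ bits of communication.

**Corollary 15.** *Fix $p\ge1$ and let $N$ be even. Consider multisets of $O(N^{3/2})$ points of $\{\frac1N,\dots,1\}$. A $p$-pass streaming algorithm that approximates their kernel distance within a factor $2$, with probability $9/10$, needs $\Omega(N^{1/(4p)})$ bits.*

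*Proof.* Apply Lemma 6 with $q=1$ to the set $X$ of Theorem 9 on this grid, and keep every tenth scale. We obtain balanced weightings $v_1,\dots,v_m$ with values in $\{-1,0,1\}$, where $m=\Theta(\sqrt N)$ and $\|v_{j+1}\|_K\le\|v_j\|_K/128$.

Encode $x\in\{0,1\}^m$ by the multiplicities $m+\sum_jx_jv_j$. This is a multiset of $Nm$ points. If $x$ and $y$ first differ at position $j$, their distance is $(1\pm\frac1{127})\|v_j\|_K/(Nm)$. So a $2$-approximation reveals $j$, or shows that $x=y$. A player who holds $y$ then knows which is greater. Passing the memory state back and forth gives a protocol with at most $2p$ messages. ∎

### 4.3 The Choice of Kernel

The obstruction comes from the fast decay of $\gamma$. The Laplace kernel $\exp(-\|x-y\|)$ has spectral density proportional to $(1+\|\omega\|^2)^{-(d+1)/2}$ [9]. For this kernel, the first claim of Lemma 2 with $\rho=\pi N$ shows that nonzero distances are at least $(nN)^{-C}$. A rounded random projection, as in Lemma 8, then gives purely relative error with $O(\varepsilon^{-2}\log(nN/\varepsilon))$ bits.

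On the inputs of Theorem 9, changing from the Laplace kernel to the Gaussian thus raises the size of a constant-factor sketch from $O(\log n)$ bits to $\Omega(\sqrt n)$ bits.

## References

1. N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
2. Y. Bartal, N. Linial, M. Mendel, A. Naor. On metric Ramsey-type phenomena. *Annals of Mathematics*, 2005.
3. P. Borwein, T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.*, 1997.
4. P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.*, 1999.
5. D. Chen, J. M. Phillips. Relative error embeddings of the Gaussian kernel distance. *ALT*, 2017.
6. J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
7. K. Cheng, S. H.-C. Jiang, L. Wei, Z. Wei. On the relative error of random Fourier features for preserving kernel distance. *ICLR*, 2023.
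8. A. De, R. O'Donnell, R. Servedio. Optimal mean-based algorithms for trace reconstruction. *STOC*, 2017.
9. L. Grafakos. *Classical Fourier Analysis*. Springer, third edition, 2014.
10. A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR*, 2012.
11. W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.
12. D. M. Kane, J. Nelson, D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. *SODA*, 2010.
13. A. Krishnamurthy, A. Mazumdar, A. McGregor, S. Pal. Algebraic and analytic approaches for parameter learning in mixture models. *ALT*, 2020.
14. T. Kühn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity*, 2011.
15. P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.
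16. F. Nazarov, Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *STOC*, 2017.
17. J. M. Phillips, W. M. Tai. The GaussianSketch for almost relative error kernel distance. *APPROX/RANDOM*, 2020. arXiv:1811.04136.
18. P. Sen, S. Venkatesh. Lower bounds for predecessor searching in the cell probe model. *JCSS*, 2008.
19. Q. Zhang. Streaming algorithms for Gaussian kernel density statistics. arXiv:2609.09622, 2026.
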